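\documentclass{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{{\it Example}}

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\ran}{\mathrm{range}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Positive definite solvability of conjugate discrete-time algebraic Riccati equations with the minus sign is $\exists\mathbb{R}$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existence of a positive definite solution is a central question in the study of algebraic Riccati equations. For the conjugate equation $X=H-A^H\overline{X}(I+G\overline{X})^{-1}A$ with positive definite $G$ and $H$, Lin and Chiang gave a sufficient condition and an iteration of arbitrarily high order. We study what happens when their condition is dropped, and obtain three results. First, for rational data, deciding whether a positive definite solution exists is complete for the existential theory of the reals, even if the condition fails by an arbitrarily small relative margin. Second, the set of positive definite solutions can have the homotopy type of any finite simplicial complex. Third, the problem stays NP-hard for data of polynomially bounded norm and an inverse polynomial tolerance on the residual. Hence, unless P${}={}$NP, no necessary and sufficient condition can be checked in polynomial time. The completeness result carries over to real positive definite solutions of the standard discrete-time and continuous-time algebraic Riccati equations, when both weights are allowed to be indefinite.
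\end{abstract}

\section{Introduction}

The discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=H+A^HX(I+GX)^{-1}A
\end{equation}
is one of the basic equations of linear-quadratic control. For positive definite $G$ and $H$ it has exactly one positive definite solution, and a large theory extends this fact; see~\cite{LR} and the references there. Lin and Chiang~\cite{LC} considered the conjugate equations (CDAREs)
\begin{subequations}\label{cdare}
\begin{align}
X&=\cF_+(X):=H+A^H\overline{X}(I+G\overline{X})^{-1}A,\label{plus}\\
X&=\cF_-(X):=H-A^H\overline{X}(I+G\overline{X})^{-1}A,\label{minus}
\end{align}
\end{subequations}
in which $A\in\mathbb{C}^{n\times n}$ and the unknown $X$ is Hermitian. In~\eqref{cdare} the weights $G$ and $H$ are always positive definite.

The plus sign causes no difficulty. By~\cite[Section~2.1]{LC}, equation~\eqref{plus} has a unique positive definite solution as soon as some $X>0$ satisfies $X\geq\cF_+(X)$, and $X=H+A^HG^{-1}A$ always does. Its control interpretation and its extremal solutions under weaker assumptions are treated in~\cite{Zhou,CF,Chiang}.

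For the minus sign, Lin and Chiang observed that two steps of $\cF_-$ make one step of a DARE:
\begin{equation}\label{square}
\cF_-(\cF_-(X))=H_1+A_1^HX(I+G_1X)^{-1}A_1
\end{equation}
wherever both sides are defined, where
\[
A_1=\overline{A}(I+G\overline{H})^{-1}A,\quad
G_1=\overline{G}-\overline{A}(G^{-1}+\overline{H})^{-1}\overline{A}^H,\quad
H_1=\cF_-(H).
\]
They proved that, if
\begin{equation}\label{LCcond}
G_1>0\quad\mbox{and}\quad H_1>0,
\end{equation}
then~\eqref{minus} has a unique positive definite solution, and that this solution can be computed with any prescribed order of convergence.

One would like to replace~\eqref{LCcond} by a condition that is both necessary and sufficient. Such conditions are known for $X+A^HX^{-1}A=Q$~\cite{ERR} and for its conjugate version~\cite{ZCL}. To see what is different here, put
\begin{equation}\label{subst}
Y=X+\overline{G}^{-1},\quad B=G^{-1}A,\quad Q=H+\overline{G}^{-1}-A^HG^{-1}A.
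\end{equation}
Since $I+G\overline{X}=G\overline{Y}$ and $\overline{X}(I+G\overline{X})^{-1}=G^{-1}-G^{-1}\overline{Y}^{-1}G^{-1}$, we have $\cF_-(X)+\overline{G}^{-1}=Q+B^H\overline{Y}^{-1}B$. Thus~\eqref{minus} is equivalent to
\begin{equation}\label{red}
Y=\Phi(Y):=Q+B^H\overline{Y}^{-1}B.
\end{equation}
We recall the inertia formula of Haynsworth, which will be used several times.

\begin{lemma}[\cite{Hay}]\label{hay}
Let $M_1$ and $M_2$ be nonsingular Hermitian matrices, and let $C$ be a matrix of compatible size. Then
\[
\In(M_1)+\In(M_2-C^HM_1^{-1}C)=\In(M_2)+\In(M_1-CM_2^{-1}C^H).
\]
\end{lemma}

With $M_1=\overline{G}$, $M_2=G^{-1}+\overline{H}$ and $C=\overline{A}$, it gives $\In(G_1)=\In(Q)$. So~\eqref{LCcond} places~\eqref{red} in the case $Q>0$, which is classical in the absence of conjugation~\cite{FL}. The remaining equations include all those with indefinite $Q$.

In this work we show that these equations can encode every system of strict polynomial inequalities. Recall that $\ER$ is the class of decision problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. One has ${\rm NP}\subseteq\ER\subseteq{\rm PSPACE}$; see~\cite{Mat,SS}. Our results are the following.
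\begin{itemize}
\item[(i)] For rational data, deciding whether~\eqref{minus} has a positive definite solution is $\ER$-complete (Theorem~\ref{complete}). For each fixed rational $\delta>0$, this remains true under the additional assumption
\begin{equation}\label{margin}
G_1>-\delta\overline{G}\quad\mbox{and}\quad H_1>-\delta H.
\end{equation}
Condition~\eqref{margin} says that~\eqref{LCcond} holds after $A$ is divided by $\sqrt{1+\delta}$. In this sense the condition of Lin and Chiang is a sharp threshold.
\item[(ii)] The set of positive definite solutions can have the homotopy type of any set defined by strict polynomial inequalities with integer coefficients, and hence of any finite simplicial complex (Theorem~\ref{univ} and Corollary~\ref{complex}).
\item[(iii)] The difficulty is not caused by exact arithmetic. For data of polynomially bounded norm, it is NP-hard to distinguish equations that have a positive definite solution from equations in which every $X\geq0$ leaves a residual of at least $n^{-c}$, where $c$ is an absolute constant (Theorem~\ref{robust}).
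\item[(iv)] The existence of a real positive definite solution is also $\ER$-complete for the DARE~\eqref{dare} and for the continuous-time algebraic Riccati equation, if the two weights are arbitrary rational symmetric matrices (Corollary~\ref{others}).
\end{itemize}
These statements concern positive definite solutions that need not be stabilizing. They do not affect the computation of stabilizing solutions, for which algorithms exist also in indefinite cases~\cite{Lanzon}; see Remark~\ref{stab}.

Many problems of control theory are NP-hard~\cite{BT}. Recent examples include the strong NP-hardness of output feedback stabilization~\cite{ACNT} and the $\ER$-completeness of minimal positive realization~\cite{Liu}. The hardness result for Riccati equations in~\cite{SL} is of another kind, since it concerns succinctly described matrices. We know of no earlier hardness or universality theorem for positive definite solutions of a single, explicitly given algebraic Riccati equation. Statements of type (ii) originate with Mn\"ev~\cite{Mnev}. Our list of Hermitian solutions adapts the classical parametrization by invariant subspaces~\cite{Wil,Cop,Shay,LR}, and the use of reciprocals in place of products comes from~\cite{AAM}. The new steps are an exact realization of invariant maximal positive subspaces as positive definite solutions (Theorem~\ref{embed}) and a way to impose many constraints on one such subspace (Lemmas~\ref{chain} and~\ref{forms}).

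Section~\ref{sec:SP} constructs a family of equations whose solutions can be described completely. Section~\ref{sec:IS} encodes polynomial inequalities by invariant subspaces, and Section~\ref{sec:CU} derives the main theorems. Two examples are given in Section~\ref{sec:EX}, and Section~\ref{sec:con} concludes. Two technical proofs are placed in the appendix.

Throughout, $\|\cdot\|$ is the spectral norm and $\sigma(\cdot)$ is the spectrum. Inequalities between Hermitian matrices refer to the Loewner order. The inertia $\In(M)=(\nu_+(M),\nu_-(M),\nu_0(M))$ counts the positive, negative and zero eigenvalues of $M$. A solution of an equation is required to make the inverses in it exist. If the columns of $E$ form a basis of a subspace $V\subseteq\R^n$, we write $M|_V=E^\top ME$, which is determined up to congruence. Real subspaces are identified with their complexifications. For a nonsingular real symmetric $\Omega$, we call $V$ \emph{maximal positive} if $\Omega|_V>0$ and $\dim V=\nu_+(\Omega)$. For a real matrix $T$, we put
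\[
\cV(T,\Omega)=\{V\subseteq\R^n \mid TV\subseteq V \mbox{ and $V$ is maximal positive for }\Omega\},
\]
with the topology of the Grassmannian.

\section{Solvability properties}\label{sec:SP}

The aim of this section is to realize $\cV(T,\Omega)$, for any $\Omega$ and any $T$ with positive eigenvalues, as the set of positive definite solutions of an equation~\eqref{minus}. We first treat~\eqref{red} and then return to~\eqref{minus}.

\subsection{The solvability of~\eqref{red}}

Let $S$ be a real matrix with $\sigma(S)\subset(0,1)$. Let $W$ be a real symmetric matrix such that $R$ below is nonsingular, and consider~\eqref{red} with
\begin{equation}\label{BQ}
R=W+SWS^\top,\quad Y_0=R^{-1},\quad B=Y_0S,\quad Q=Y_0-S^\top Y_0S.
\end{equation}
For a Hermitian $Y$, put $D=Y_0-Y$ and
\[
\cU(Y)=\bb I-WD\\ D\eb,\quad
\cM=\bb S^{-1}&0\\0&-S^\top\eb,\quad
\cJ=\bb 0&I\\-I&0\eb.
\]
Let $\cL(Y)$ be the range of $\cU(Y)$. In these coordinates the map $\Phi$ acts by the matrix $\cM$, as the next lemma shows.

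\begin{lemma}\label{lin}
Let $Y$ be Hermitian.
\begin{itemize}
\item[\rm(a)] We have $\bb I&W\eb\cU(Y)=I$ and $\cU(Y)^H\cJ\cU(Y)=0$. In particular, $\cL(Y)$ has dimension $n$ and determines $Y$.
\item[\rm(b)] If $Y$ is nonsingular, then $\cM\,\overline{\cU(Y)}=\cU(\Phi(Y))B^{-1}\overline{Y}$.
\item[\rm(c)] The matrices $\cM$, $\cM^2$ and $\dg(-S,S^\top)$ have the same invariant subspaces. These are the products $L_1\times L_2$ with $SL_1\subseteq L_1$ and $S^\top L_2\subseteq L_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by direct multiplication. For (b), let $C=\overline{Y}^{-1}B$ and $D'=Y_0-\Phi(Y)$. Since $Y_0=\overline{Y}+\overline{D}$, we have
\[
B^\top\overline{Y}^{-1}B=S^\top(\overline{Y}+\overline{D})C=S^\top Y_0S+S^\top\overline{D}C.
\]
Hence $D'C^{-1}=-S^\top\overline{D}$. Moreover $C^{-1}=S^{-1}(I-R\overline{D})$, and therefore
\[
(I-WD')C^{-1}=S^{-1}(I-R\overline{D}+SWS^\top\overline{D})=S^{-1}(I-W\overline{D}).
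\]
These are the two block rows of (b).

For (c), note that in each of the three matrices the two diagonal blocks have disjoint spectra. So every invariant subspace is a product of invariant subspaces of the blocks. Since $\sigma(S)$ is positive, $S$ is a polynomial in each of $S^{-1}$, $S^2$ and $S^{-2}$, and all four matrices have the same invariant subspaces. The same holds for the transposes.
\end{proof}

Call a subspace $V\subseteq\R^n$ \emph{admissible} if $S^\top V\subseteq V$ and $W|_V$ is nonsingular. We include $V=\{0\}$. For an admissible $V$ with basis matrix $E$, define
\[
Y_V=Y_0-E(E^\top WE)^{-1}E^\top.
\]
This matrix does not depend on the basis, and $V=\ran(Y_0-Y_V)$.

\begin{theorem}\label{param}
Let $B$ and $Q$ be given by~\eqref{BQ}. For a Hermitian $Y$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $Y$ solves~\eqref{red}.
\item[\rm(b)] $Y$ is real and $\cL(Y)$ is invariant under $\cM^2$.
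\item[\rm(c)] $Y=Y_V$ for an admissible $V$.
\end{itemize}
Moreover, for every admissible $V$,
\begin{equation}\label{inY}
\In(Y_V)=\In(R)+\In(-W|_V)-\In(W|_V).
\end{equation}
\end{theorem}

\begin{proof}
Write $\cL=\cL(Y)$. If (a) holds, then Lemma~\ref{lin}(b) gives $\cM\overline{\cL}=\cL$. Conjugating, we get $\cM\cL=\overline{\cL}$, so $\cM^2\cL=\cL$. By Lemma~\ref{lin}(c), $\cM\cL=\cL$. Hence $\overline{\cL}=\cL$, and $Y$ is real by Lemma~\ref{lin}(a).

If (b) holds, then $\cL=L_1\times L_2$, where $L_1=\ran(I-WD)$ and where $L_2=\ran(D)=:V$ is invariant under $S^\top$. The form $\cJ$ vanishes on $\cL$, so $L_1\perp L_2$, that is, $D=DWD$. Write $D=E\Gamma^{-1}E^\top$ with $\Gamma$ nonsingular and symmetric. Then $D=DWD$ says that $\Gamma=E^\top WE$, which is (c).

Finally, let $V$ be admissible, $\Gamma=E^\top WE$ and $S^\top E=E\Lambda$. The matrix $\Lambda$ is nonsingular, and $\Gamma-E^\top RE=-\Lambda^\top\Gamma\Lambda$. Lemma~\ref{hay} with $M_1=Y_0$, $M_2=\Gamma$ and $C=E$ now gives~\eqref{inY}. In particular $Y_V$ is nonsingular. For $D=Y_0-Y_V$ we have $D(I-WD)=0$. Thus $\cL(Y_V)\subseteq V^\perp\times V$, with equality because the dimensions agree. This subspace is real and invariant under $\cM$. By Lemma~\ref{lin}(b), $\cL(\Phi(Y_V))=\cL(Y_V)$, and so $\Phi(Y_V)=Y_V$.
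\end{proof}

\subsection{The solvability of~\eqref{minus}}

Let $T$ be a real matrix with $\sigma(T)\subset(0,\infty)$. Let $\Omega$ be a nonsingular real symmetric matrix, scaled so that $\|\Omega^{-1}\|\leq1$. Choose $\eta$ and $\varepsilon>0$ with
\begin{equation}\label{small}
0<\eta\leq\tfrac18,\qquad \varepsilon^2\|T\|^2(\|\Omega\|+1)\leq\tfrac18,
\end{equation}
and put
\[
S=\varepsilon T^\top,\quad W=-\Omega-\eta I,\quad R=W+SWS^\top,\quad P=\eta SS^\top.
\]
Then $\|S\|\leq\frac14$ and $R+P=W-S\Omega S^\top$. Each of $W$, $R$ and $R+P$ is within distance $\frac14$ of $-\Omega$. Hence these three matrices have the inertia of $-\Omega$, and their inverses have norm at most $\frac43$. We may therefore define
\begin{equation}\label{AGH}
\begin{gathered}
X_0=(R+P)^{-1},\\
A=S+\eta^{-1}RS^{-\top},\quad G=R+RP^{-1}R,\quad H=X_0+\eta^{-1}I.
\end{gathered}
\end{equation}

\begin{theorem}\label{embed}
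The matrices in~\eqref{AGH} have the following properties.
\begin{itemize}
\item[\rm(a)] $G>0$, $H>0$, $A$ is nonsingular, and~\eqref{margin} holds with $\delta=3\eta$.
\item[\rm(b)] The substitution~\eqref{subst} produces the matrices $B$ and $Q$ of~\eqref{BQ}. The Hermitian solutions of~\eqref{minus} are the real matrices
\[
X_V=X_0-E(E^\top WE)^{-1}E^\top,\qquad V\mbox{ admissible}.
\]
\item[\rm(c)] The map $V\mapsto X_V$ is a homeomorphism from $\cV(T,\Omega)$ onto the set of positive definite solutions of~\eqref{minus}.
\item[\rm(d)] For an admissible $V$, we have $Y_V>0$ if and only if $V\in\cV(T,\Omega+\eta I)$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $G=R(Y_0+P^{-1})R>0$, because $P^{-1}\geq128I$ and $\|Y_0\|\leq\frac43$. Also $H\geq(\eta^{-1}-\frac43)I>0$. From $Y_0-X_0=R^{-1}P(R+P)^{-1}$ we obtain $G^{-1}=Y_0-X_0$. Next, $GY_0S=S+RP^{-1}S=A$. So $A$ is nonsingular, $G^{-1}A=Y_0S$, and
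\[
A^\top G^{-1}A=S^\top Y_0GY_0S=S^\top Y_0S+\eta^{-1}I.
\]
It follows that $H+G^{-1}-A^\top G^{-1}A=Y_0-S^\top Y_0S$. Part (b) is now a consequence of Theorem~\ref{param}, since $X_V=Y_V-G^{-1}$.

Both $Q$ and $Q-G^{-1}=X_0-S^\top Y_0S$ have norm less than $2$, while $3\eta H>2I$. Hence
\[
H_1=\Phi(H+G^{-1})-G^{-1}\geq Q-G^{-1}>-3\eta H.
\]
Likewise $Q+3\eta(G^{-1}+H)>0$, that is, $(1+3\eta)(G^{-1}+H)>A^\top G^{-1}A$. By Lemma~\ref{hay} this is equivalent to $(1+3\eta)G>A(G^{-1}+H)^{-1}A^\top$, that is, to $G_1>-3\eta G$. This proves (a).

Let $m=\nu_+(\Omega)$, and let $V$ be admissible with $\Gamma$ and $\Lambda$ as before. Then
\[
\Gamma-E^\top X_0^{-1}E=E^\top S\Omega S^\top E=\Lambda^\top(E^\top\Omega E)\Lambda.
\]
Lemma~\ref{hay} with $M_1=X_0$, $M_2=\Gamma$ and $C=E$ gives
\[
\In(X_V)=\In(-\Omega)+\In(\Omega|_V)-\In(W|_V).
\]
Therefore the number of nonpositive eigenvalues of $X_V$ is
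\[
\big[m-\nu_-(W|_V)\big]+\big[\nu_-(\Omega|_V)+\nu_0(\Omega|_V)\big].
\]
Both brackets are nonnegative, since $\nu_-(W)=m$. So $X_V>0$ if and only if $\Omega|_V>0$ and $\nu_-(W|_V)=m$. But $\Omega|_V>0$ implies $W|_V<0$. Thus $X_V>0$ if and only if $V\in\cV(T,\Omega)$, and every member of $\cV(T,\Omega)$ is admissible. The map $V\mapsto X_V$ is continuous. So is its inverse $X\mapsto\ran(X_0-X)$, because the rank is always $m$. This proves (c).

By~\eqref{inY}, $\nu_-(Y_V)=[m-\nu_-(W|_V)]+\nu_+(W|_V)$, which gives (d).
\end{proof}

\begin{Remark}\label{stab}
{\rm The closed-loop matrix at a real solution $X$ is $(I+GX)^{-1}A=Y^{-1}B$. At $X_0$ it equals $S$. So $X_0$ is stabilizing, but it has $m$ negative eigenvalues. At a positive definite $X_V$, Lemma~\ref{lin}(b) shows that the inverse of the closed-loop matrix is similar to the restriction of $\cM$ to $V^\perp\times V$. The closed-loop matrix then has $m$ eigenvalues below $-1$. Hence, for $m\geq1$, the convergence analysis of~\cite{LC}, which needs a stable closed loop, applies to none of the positive definite solutions of our equations.}
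\end{Remark}

\section{Invariant maximal positive subspaces}\label{sec:IS}

The definition of $\cV(T,\Omega)$ involves only one quadratic form. We first show that a Jordan structure in $T$ lets this form do the work of many.

\begin{lemma}\label{chain}
Let $T_0$ be a real diagonal matrix of order $\ell$. Let $\Omega_1,\ldots,\Omega_d$ be nonsingular real symmetric matrices of order $\ell$, each with exactly $m$ positive eigenvalues. Let $N$ be the $d\times d$ matrix with ones on the subdiagonal and zeros elsewhere, and put
\[
T=I_d\otimes T_0+N\otimes I_\ell,\qquad \Omega=\dg(\Omega_1,\ldots,\Omega_d).
\]
Then $\cV(T,\Omega)$ is homotopy equivalent to $\bigcap_{a=1}^d\cV(T_0,\Omega_a)$.
\end{lemma}

\begin{proof}
The two summands of $T$ are its semisimple and nilpotent parts. So a subspace is invariant under $T$ if and only if it is invariant under both.

Let $V\in\cV(T,\Omega)$, so that $\dim V=dm$. Let $F_a$ be the space of vectors $(u_1,\ldots,u_d)$ with $u_1=\cdots=u_{a-1}=0$, and let $V_a$ be the space of $a$th blocks of the vectors in $V\cap F_a$. Each $V_a$ is invariant under $T_0$, and $\sum_a\dim V_a=dm$. Invariance under $N\otimes I_\ell$ gives
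\[
V_1\subseteq V_2\subseteq\cdots\subseteq V_d.
\]
The form $\Omega_d$ is positive definite on $V_d$, so $\dim V_d\leq m$. Consequently all the $V_a$ are equal to one subspace $U$ of dimension $m$, and
\begin{equation}\label{dims}
\dim(V\cap F_a)=(d-a+1)m.
\end{equation}

In the $a$th block, choose coordinates $(u_a^+,u_a^-)$ in which $\Omega_a=\dg(I_m,-I_{\ell-m})$. The maximal positive subspaces for $\Omega$ are exactly the graphs $u^-=Zu^+$ with $\|Z\|<1$; see~\cite{GLR}. Let $Z=[Z_{ab}]$ correspond to $V$. The projection $u\mapsto u^+$ is injective on $V$. By~\eqref{dims}, it maps $V\cap F_a$ onto the space of all $u^+$ whose first $a-1$ blocks vanish. Hence $Z$ is block lower triangular, and $V_a$ is the graph of $Z_{aa}$.

Consider the matrix polynomial $Z(\tau)=[\tau^{a-b}Z_{ab}]$. For complex $\tau$ with $|\tau|=1$, it arises from $Z$ by unitary diagonal scalings. The maximum principle therefore gives
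\[
\|Z(\tau)\|\leq\|Z\|<1\qquad(0\leq\tau\leq1).
\]
So the graph $V^\tau$ of $Z(\tau)$ is maximal positive. For $\tau>0$ we have $V^\tau=(\Theta\otimes I_\ell)V$ with $\Theta=\dg(\tau,\ldots,\tau^d)$. Since $\Theta N\Theta^{-1}=\tau N$, this subspace is invariant under $T$. For $\tau=0$ we get $V^0=U\times\cdots\times U$, which is invariant too. Since $V^0$ is maximal positive, $U$ belongs to every $\cV(T_0,\Omega_a)$.

Conversely, if $U$ belongs to every $\cV(T_0,\Omega_a)$, then $U\times\cdots\times U$ lies in $\cV(T,\Omega)$ and its matrix $Z$ is block diagonal. Thus $(V,\tau)\mapsto V^\tau$ is a deformation retraction of $\cV(T,\Omega)$ onto a copy of the intersection.
\end{proof}

We next identify a class of inequalities that single forms can express. A \emph{fractional function} is a function
\[
\phi(t)=\frac{\alpha+\beta t}{1+\gamma t},\qquad \alpha,\beta,\gamma\in\mathbb{Q},\quad|\gamma|<1.
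\]
It is either constant or strictly monotone on $[-1,1]$. A \emph{fractional system} is a system
\begin{equation}\label{frac}
z\in(-1,1)^m,\qquad \sum_{k=1}^m\phi_{ak}(z_k)<0\quad(a=1,\ldots,d),
\end{equation}
in which all the $\phi_{ak}$ are fractional functions.

\begin{lemma}\label{forms}
Let $T_0=\dg(1,1,2,2,\ldots,m,m)$. From~\eqref{frac} one can compute in polynomial time finitely many rational symmetric matrices $\Omega_0,\Omega_1,\ldots$ of inertia $(m,m,0)$ such that $\bigcap_a\cV(T_0,\Omega_a)$ is homeomorphic to the solution set of~\eqref{frac}.
\end{lemma}

\begin{proof}
Use coordinates $(u_k,v_k)$ on the $k$th eigenspace of $T_0$, and let $\Omega_0$ be the form $\sum_k(u_k^2-v_k^2)$. An invariant subspace of $T_0$ is the sum of its intersections with the eigenspaces. If $\Omega_0$ is positive definite on it, each intersection has dimension at most one. Hence $\cV(T_0,\Omega_0)$ consists of the subspaces
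\[
U(z)=\{(u,v)\mid v_k=z_ku_k\mbox{ for all }k\},\qquad z\in(-1,1)^m.
\]

Consider one inequality of~\eqref{frac}. Each $\phi_{ak}$ attains its minimum over $[-1,1]$ at an endpoint. After these minima are moved to the right-hand side, the inequality reads
\begin{equation}\label{norm}
\sum_{k\in K}\kappa_k\frac{1+s_kz_k}{1+\gamma_kz_k}<b,\qquad \kappa_k>0,\quad s_k=\pm1,\quad|\gamma_k|<1,
\end{equation}
where $K$ indexes the nonconstant summands. If $b\leq0$ for some inequality, the system has no solution, and we replace it by the system $1+z_1<1$, $1-z_1<1$. So assume $b>0$. Put $p_k=\kappa_k(u_k+s_kv_k)$ and $q_k=u_k+\gamma_kv_k$, and let $\Omega_a$ be the form
\[
b\sum_{k\in K}p_kq_k-\Big(\sum_{k\in K}p_k\Big)^2+\sum_{k\notin K}(u_k^2-v_k^2).
\]
The linear forms $p_k$ and $q_k$ are independent. In these coordinates, the part of $\Omega_a$ indexed by $K$ has the matrix
\[
\bb-\mathbf{1}\mathbf{1}^\top&\frac b2I\\ \frac b2I&0\eb,
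\]
where $\mathbf{1}$ is the vector of ones. This matrix is nonsingular and has a zero diagonal block of half its order. Hence $\In(\Omega_a)=(m,m,0)$.

On $U(z)$ we have $p_k=\hat p_ku_k$ and $q_k=\hat q_ku_k$, with $\hat p_k=\kappa_k(1+s_kz_k)>0$ and $\hat q_k=1+\gamma_kz_k>0$. So $\Omega_a|_{U(z)}>0$ if and only if $b\,\dg(\hat p_k\hat q_k)-\hat p\hat p^\top>0$. By Lemma~\ref{hay}, this holds if and only if $\sum_{k\in K}\hat p_k/\hat q_k<b$, which is~\eqref{norm}.
\end{proof}

Fractional systems are as expressive as arbitrary systems of strict inequalities. From now on, polynomials are given as sums of monomials, with coefficients in binary and exponents in unary. The proof of the next lemma is in Appendix~\ref{app:flat}.

\begin{lemma}\label{flat}
Let $f_1,\ldots,f_s$ be polynomials with integer coefficients, and let
\begin{equation}\label{Z}
\cZ=\{x\in\R^r\mid f_1(x)<0,\ldots,f_s(x)<0\}.
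\end{equation}
One can compute in polynomial time a fractional system whose solution set is homeomorphic to $\cZ\times\R^k$ for some $k$.
\end{lemma}

\section{Universality and complexity}\label{sec:CU}

Combining the two preceding sections, we obtain the universality theorem.

\begin{theorem}\label{univ}
Given the polynomials in~\eqref{Z} and a rational $\delta>0$, one can compute in polynomial time real rational matrices $A$, $G$ and $H$ with the following properties.
\begin{itemize}
\item[\rm(a)] $G>0$, $H>0$, $A$ is nonsingular, and~\eqref{margin} holds.
\item[\rm(b)] All Hermitian solutions of~\eqref{minus} are real.
\item[\rm(c)] The set of positive definite solutions of~\eqref{minus} is homotopy equivalent to $\cZ$. In particular, it is empty if and only if $\cZ$ is empty.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{flat}, \ref{forms} and~\ref{chain}, applied in this order, give rational matrices $T$ and $\Omega$ such that $\cV(T,\Omega)$ is homotopy equivalent to $\cZ$. The eigenvalues of $T$ are positive integers. Multiply $\Omega$ by an integer upper bound for $\|\Omega^{-1}\|$, which does not change $\cV(T,\Omega)$. Take $\eta=\min\{\frac18,\frac\delta3\}$ and a rational $\varepsilon$ satisfying~\eqref{small}. All norms can be bounded by sums of absolute values of entries, so these numbers have polynomial length. Formula~\eqref{AGH} takes a fixed number of rational matrix operations, and Theorem~\ref{embed} gives (a)--(c).
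\end{proof}

\begin{corollary}\label{complex}
Every finite simplicial complex is homotopy equivalent to the set of positive definite solutions of some equation~\eqref{minus} with real rational data.
\end{corollary}

\begin{proof}
Embed the complex in some $\R^r$ and take a compact smooth regular neighborhood. It can be written as $\{g\leq0\}$ for a smooth $g$ with regular value $0$, and its interior is homotopy equivalent to the complex. Take a closed ball about the origin, of integer radius, that contains this neighborhood in its interior. Let $f$ be a rational polynomial that is sufficiently close to $g$ in the $C^1$ norm on the ball. The part of $\{f<0\}$ in the open ball is diffeomorphic to $\{g<0\}$, and it has the form~\eqref{Z}.
\end{proof}

We use the following known fact: deciding whether the set~\eqref{Z} is nonempty is $\ER$-complete. See~\cite{SS} and~\cite[Proposition~3.5]{Mat}.

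\begin{theorem}\label{complete}
Consider matrices $A$, $G>0$ and $H>0$ whose entries have rational real and imaginary parts. Deciding whether~\eqref{minus} has a positive definite solution is $\ER$-complete. For each fixed rational $\delta>0$, it remains $\ER$-complete for real data that satisfy~\eqref{margin}.
\end{theorem}

\begin{proof}
Hardness follows from Theorem~\ref{univ}. A positive definite solution exists if and only if there are complex matrices $X$, $L$, $L'$ and $C$ with
\[
X=LL^H,\quad LL'=I,\quad (I+G\overline{X})C=I,\quad X=H-A^H\overline{X}CA.
\]
These are quadratic equations in $O(n^2)$ real unknowns. So the problem is in $\ER$.
\end{proof}

The same construction settles several neighboring problems.

\begin{corollary}\label{others}
For real rational data, each of the following questions is $\ER$-complete.
\begin{itemize}
\item[\rm(a)] Given $G>0$ and $H>0$, does~\eqref{minus} have a negative definite solution?
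\item[\rm(b)] Given a symmetric $Q$, does $Y-B^\top Y^{-1}B=Q$ have a real solution $Y>0$?
\item[\rm(c)] Given symmetric $G$ and $H$, does the DARE~\eqref{dare} have a real solution $X>0$?
\item[\rm(d)] Given symmetric $G$ and $H$, does $A^\top X+XA-XGX+H=0$ have a real solution $X>0$?
\end{itemize}
\end{corollary}

\begin{proof}
Membership in $\ER$ is shown as in Theorem~\ref{complete}. For hardness, take $T$, $\Omega$ and the matrices~\eqref{AGH} from the proof of Theorem~\ref{univ}.

(a) We use the duality of~\cite[Section~3]{LC}. Let $X>0$ and $Z=-X^{-1}$. Then~\eqref{minus} reads $H+Z^{-1}=A^\top(G-\overline{Z})^{-1}A$. Since $A$ is nonsingular, inversion and conjugation turn this into the equivalent equation $Z=G-A(H+\overline{Z}^{-1})^{-1}A^\top$. This is~\eqref{minus} for the data $(A^\top,H,G)$.

(b) Use~\eqref{BQ} with $S=\varepsilon T^\top$ and $W=-\Omega$. Again $R$ has the inertia of $-\Omega$. By Theorem~\ref{param}, the real positive definite solutions are the $Y_V$ with $V\in\cV(T,\Omega)$.

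(c) Take the DARE with the data $(A_1,G_1,H_1)$. Let $X>0$ be real and $Y=X+G^{-1}$. Then $\Phi(Y)=G^{-1}+H-A^\top(X^{-1}+G)^{-1}A$. By Lemma~\ref{hay}, this matrix has the inertia of $X^{-1}+G_1$. So $\Phi(Y)$ is nonsingular exactly when $I+G_1X$ is. By~\eqref{square}, $X$ solves the DARE if and only if $\Phi(\Phi(Y))=Y$. In that case $\cL(Y)$ is invariant under $\cM^2$ by Lemma~\ref{lin}(b), and $\Phi(Y)=Y$ by Theorem~\ref{param}. Thus the DARE and~\eqref{minus} have the same real positive definite solutions.

(d) Let $X$ be real symmetric and $Y=X+G^{-1}$, so that $D=X_0-X$. By Lemma~\ref{lin}(a), $\cL(Y)$ is its own orthogonal complement with respect to $\cJ$. Hence it is invariant under $\dg(-S,S^\top)$ if and only if $\cU(Y)^\top\cJ\,\dg(-S,S^\top)\,\cU(Y)=0$, that is,
\[
S^\top D+DS-D\widetilde{G}D=0,\qquad \widetilde{G}=WS^\top+SW.
\]
In terms of $X$, this is the equation in (d) with the data
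\[
\big(\widetilde{G}X_0-S,\ \ \widetilde{G},\ \ S^\top X_0+X_0S-X_0\widetilde{G}X_0\big).
\]
By Lemma~\ref{lin}(c) and Theorem~\ref{param}, its real symmetric solutions are those of~\eqref{minus}.
\end{proof}

The equations in Theorem~\ref{univ} are built from Jordan blocks, which rounding errors destroy. One may therefore ask whether the problem is easy once a small residual is accepted. The next theorem shows that it is not, unless P${}={}$NP. We consider Boolean formulas in conjunctive normal form in which every clause contains three distinct variables and every variable occurs.

\begin{theorem}\label{robust}
There is an absolute constant $c$ with the following property. From such a formula with $m$ clauses, one can compute in polynomial time real rational matrices $A$, $G>0$ and $H>0$ of order $n=7m$ such that $\|A\|$, $\|G^{\pm1}\|$ and $\|H^{\pm1}\|$ are at most $n^c$, and
\begin{itemize}
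\item[\rm(a)] the positive definite solutions of~\eqref{minus} are in bijection with the satisfying assignments;
\item[\rm(b)] if the formula is unsatisfiable, then $\|X-\cF_-(X)\|\geq n^{-c}$ for all $X\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the consistency graph of~\cite{FGLSS}. Its $n$ vertices are the pairs formed by a clause and one of the seven assignments of its variables that satisfy it. Let $\mathcal{A}_1$ be the adjacency matrix of the graph that joins distinct vertices of the same clause. Let $\mathcal{A}_2$ be that of the graph that joins vertices of different clauses when they disagree on a variable. Sets of $m$ vertices with no edge of either kind correspond bijectively to satisfying assignments. Put
\[
T=\dg(1,\ldots,n),\quad \Omega=I+2n\mathcal{A}_1+2\mathcal{A}_2,\quad \eta=\tfrac18,\quad\varepsilon=n^{-3}.
\]
The eigenvalues of $\mathcal{A}_1$ are $6$, with multiplicity $m$, and $-1$. Also $\|I+2\mathcal{A}_2\|\leq2n-1$. Hence $\nu_+(\Omega)=m$, $\|\Omega^{-1}\|\leq1$ and $\|\Omega\|\leq14n-1$, so~\eqref{small} holds. Define $A$, $G$ and $H$ by~\eqref{AGH}. The norm bounds follow from these formulas, from $\|S^{-1}\|=n^3$, and from $G^{-1}=Y_0-X_0$.

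The invariant subspaces of $T$ are the coordinate subspaces. The diagonal entries of $\Omega$ equal $1$, and its nonzero off-diagonal entries are at least $2$. So a principal submatrix of $\Omega$, or of $\Omega+\eta I$, is positive definite exactly when its index set contains no edge. Therefore
\begin{equation}\label{same}
\cV(T,\Omega)=\cV(T,\Omega+\eta I),
\end{equation}
and this set is in bijection with the satisfying assignments. Theorem~\ref{embed}(c) gives (a). Part (b) is a perturbation argument, which is given in Appendix~\ref{app:rob}.
\end{proof}

Since the reduction preserves the number of solutions, counting the positive definite solutions is \#P-hard~\cite{Val} even when there are finitely many. For the same reason, deciding whether there is exactly one is coNP-hard~\cite{BG}.

\section{Examples}\label{sec:EX}

The two examples below are exact and use no numerical computation. The first shows that existence and uniqueness can both fail already for $n=2$.

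\begin{example}
{\rm Let $\alpha,\beta\in\{1,-1\}$ and
\[
T=\bb1&0\\0&2\eb,\quad\Omega=\bb\alpha&3\\3&\beta\eb,\quad\varepsilon=\tfrac1{16},\quad 0<\eta\leq\tfrac18.
\]
In all four cases $\Omega$ has one eigenvalue of each sign, with moduli in $[2,4]$. So~\eqref{small} holds, and $\cV(T,\Omega)$ consists of the coordinate axes on which $\Omega$ is positive. By Theorem~\ref{embed}, equation~\eqref{minus} with the data~\eqref{AGH} has no positive definite solution for $\alpha=\beta=-1$. It has one for $\alpha=-\beta$, and two for $\alpha=\beta=1$. In each case~\eqref{LCcond} fails by a relative margin of less than $3\eta$.}
\end{example}

The second example shows that a single negative eigenvalue of $G_1$ allows exponentially many isolated positive definite solutions.

\begin{example}
{\rm Let $n\geq2$, let $s\in(0,1)^n$ have distinct entries, and put
\[
S=\dg(s_1,\ldots,s_n),\quad R=\mathbf{1}\mathbf{1}^\top+\mu I,\quad W_{ij}=\frac{R_{ij}}{1+s_is_j}.
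\]
Then $R=W+SWS^\top$. For $\mu=0$, Cauchy's determinant formula shows that every principal minor of $W$ of order $k$ is nonzero and has the sign $(-1)^{k(k-1)/2}$. Fix $\mu>0$ so small that these signs persist. Then all $2^n$ coordinate subspaces are admissible, and
\[
\In(W|_V)=(\lceil k/2\rceil,\lfloor k/2\rfloor,0),\qquad k=\dim V.
\]
Since $R>0$, formula~\eqref{inY} shows that $Y_V>0$ exactly when $k$ is even. With $B$ and $Q$ from~\eqref{BQ}, put
\[
G=\gamma I,\quad A=\gamma B,\quad H=Q+\gamma B^\top B-\gamma^{-1}I.
\]
For large $\gamma$ we have $H>0$, and $Y_V>\gamma^{-1}I$ whenever $Y_V>0$. Thus~\eqref{minus} has exactly $2^{n-1}$ positive definite solutions. On the other hand, Lemma~\ref{hay} gives
\[
\In(G_1)=\In(Q)=\In(R-SRS)=\In\big(\mu(I-S^2)+\mathbf{1}\mathbf{1}^\top-ss^\top\big),
\]
which equals $(n-1,1,0)$ for small $\mu$.}
\end{example}

\section{Conclusion}\label{sec:con}

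For positive definite weights, the two signs in~\eqref{cdare} lead to very different problems. The plus equation always has a unique positive definite solution. The minus equation has one under~\eqref{LCcond}. Arbitrarily close to that condition, its solvability is $\ER$-complete, and its positive definite solutions can have the homotopy type of any finite complex. The existence problem is NP-hard even in an approximate sense. Unless P${}={}$NP, sufficient conditions of the kind given in~\cite{LC} therefore cannot be completed to a criterion that is checkable in polynomial time. In our hardness proofs the number of negative eigenvalues of $G_1$ grows with $n$, and we do not know the complexity when this number is bounded.

\appendix
\section{Deferred proofs}

\subsection{The proof of Lemma~\ref{flat}}\label{app:flat}

\begin{proof}
We first pass to a cube. Let $F_j(t_0,t)=t_0^{\deg f_j}f_j(t/t_0)$, where a constant $f_j$ is left unchanged. The map $(x,\lambda)\mapsto\lambda(1,x)/\max\{1,\|x\|_\infty\}$ is a homeomorphism from $\cZ\times(0,1)$ onto
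\[
\{(t_0,t)\in(-1,1)^{r+1}\mid -t_0<0,\ F_1<0,\ldots,F_s<0\}.
\]
So it suffices to treat polynomial inequalities on an open cube.

Define \emph{terms} recursively. Every variable is a term. If $e_1,\ldots,e_j$ are terms that take values in $(-1,1)$ on the open cube, and $\phi_1,\ldots,\phi_j$ are fractional functions, then $\sum_i\phi_i(e_i)$ is a term. We regard a term as a tree. If $e$ and $e'$ are terms with values in $(-1,1)$, then so are $e^2$ and $ee'$, because
\[
e^2=\frac{4u}{2+u}\quad\mbox{with}\quad u=\frac{e}{2-e}-\frac{e}{2+e}\in[0,\tfrac23),
\]
and
\[
ee'=\Big(\frac{e+e'}2\Big)^2-\Big(\frac{e-e'}2\Big)^2.
\]
The tree for $ee'$ contains four copies each of the trees for $e$ and $e'$. By repeated halving, a monomial of degree $k$ is a term of size $O(k^3)$. Hence each of our inequalities has the form $\sum_i\phi_i(e_i)<0$, with polynomial size.

Now take an inequality $g+\phi(e)<0$, where $\phi(e)$ is one summand with nonconstant $\phi$ and $g$ is the sum of the others. Suppose that $\phi$ is increasing. Introduce a new variable $w\in(-1,1)$, and replace the inequality by
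\[
g+\phi(w)<0,\qquad e-w<0.
\]
For given values of the old variables, such a $w$ exists if and only if $g+\phi(e)<0$. In that case the possible values of $w$ form the interval
\[
e<w<\phi^{-1}(\min\{-g,\phi(1)\}),
\]
whose endpoints are continuous functions of the old variables. So the new solution set is homeomorphic to the product of the old one with $\R$. If $\phi$ is decreasing, use $w-e<0$ instead; the argument is symmetric.

If $e$ is a variable, the added inequality involves two distinct variables. Otherwise we expand $e$ by its definition and treat its summands in the same way. We apply this step once to each node of each tree below the root, working downward. At the end, every inequality is a sum of fractional functions of distinct variables. Constants can be absorbed into any summand, so this is a fractional system of polynomial size.
\end{proof}

\subsection{The proof of Theorem~\ref{robust}(b)}\label{app:rob}

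\begin{proof}
Let $X\geq0$ and $\rho=\|X-\cF_-(X)\|<n^{-c}$, where $c$ is a sufficiently large absolute constant. We show that the formula is satisfiable.

Since $\cF_-(X)\leq H$, we have $X\leq H+I$. Thus $Y=X+G^{-1}$ satisfies $\|Y^{\pm1}\|\leq n^{O(1)}$ and $\|Y-\Phi(Y)\|=\rho$. The norms of $W$, $Y_0$, $B^{-1}$ and $\cM$ are also $n^{O(1)}$. We write $M\approx M'$ if $\|M-M'\|\leq n^{O(1)}\rho$. The implied constants are absolute and do not depend on $c$.

Let $\cU=\cU(Y)$ and $C=B^{-1}\overline{Y}$. Lemma~\ref{lin}(b) gives $\cM\overline{\cU}\approx\cU C$, and hence $\cM^2\cU\approx\cU C\overline{C}$. Let $\Pi=\cU\cU^\dagger$ be the orthogonal projector onto $\cL(Y)$. By Lemma~\ref{lin}(a), the pseudoinverse satisfies $\|\cU^\dagger\|\leq1+\|W\|$. Therefore $(I-\Pi)\cM^2\Pi\approx0$. The matrix $\cM^2$ is real and diagonal, so taking adjoints and subtracting gives
\[
\cM^2\Pi-\Pi\cM^2\approx0.
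\]
The diagonal entries of $\cM^2$ are $n^6/i^2$ and $i^2/n^6$ for $i=1,\ldots,n$. Any two of them differ by at least $n^{-6}$. Hence $\Pi_{ij}\approx0$ for $i\neq j$, and
\[
\Pi_{ii}(1-\Pi_{ii})=\sum_{j\neq i}|\Pi_{ij}|^2\approx0.
\]
It follows that $\Pi\approx\Pi'=\dg(\Pi_1,\Pi_2)$, where $\Pi_1$ and $\Pi_2$ are diagonal $n\times n$ matrices with entries $0$ and $1$.

For large $c$ we have $\|\Pi-\Pi'\|<\frac14$, so $\Pi'$ has rank $n$. Since $\Pi\cJ\Pi=0$, the integer matrix $\Pi'\cJ\Pi'$ has norm less than $1$ and must vanish. Thus $\Pi_1\Pi_2=0$ and $\Pi_1=I-\Pi_2$. Write $\Pi_2=EE^\top$, where $E$ consists of columns of $I$, and let $V=\ran(E)$. From $(I-\Pi')\cU\approx0$ we obtain
\[
E^\top(I-WD)\approx0,\qquad D\approx EE^\top D.
\]
Since $D$ is Hermitian, the second relation gives $D\approx ED_1E^\top$ with $D_1=E^\top DE$. The first then gives $\Gamma D_1\approx I$, where $\Gamma=E^\top WE$. For large $c$, this implies that $\Gamma$ is nonsingular, that $\|\Gamma^{-1}\|\leq2\|D\|$, and hence that $\Gamma^{-1}\approx D_1$.

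So $V$ is admissible and $Y\approx Y_V$. Since $Y\geq\|G\|^{-1}I$, we have $Y_V>0$ for large $c$. By Theorem~\ref{embed}(d) and~\eqref{same}, $V\in\cV(T,\Omega)$. Therefore the formula is satisfiable.
\end{proof}

\end{document}
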